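# ODD MINIMUM CUT-SETS BETWEEN TWO GIVEN NODES

Claude

*Autonomous unpublished manuscript*

Padberg and Rao found an odd minimum cut-set from one Gomory–Hu tree, and remarked that the problem seems harder if the cut-set must separate two given nodes. We confirm this under the strong exponential time hypothesis (SETH). On graphs of size $m$ with polynomially bounded weights, their problem can be solved in time $m^{1+o(1)}$. The problem with two given nodes requires time $m^{2-o(1)}$, and this exponent is attained. More generally, let the nodes carry labels from a fixed finite abelian group, and forbid some values of the total label on the source side. Under SETH the time exponent is one if nothing is forbidden, two if the forbidden values form a coset, and at least three otherwise. Prescribing a residue modulo $q$ requires exponent at least $q$. We also determine, under SETH, which systems of parity conditions excluding the trivial cuts can be handled in subquadratic time when no nodes are given. For weights with polylogarithmically many digits, the lower bounds follow from a weaker hypothesis on the satisfiability of general circuits.

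**0. Introduction.** Let $G=(V,E)$ be an undirected graph with nonnegative integer edge-weights, in which an even number of nodes are called odd. A cut-set is odd if each of its sides contains an odd number of odd nodes. Padberg and Rao [16] proved that an odd cut-set of least weight can be read off from a Gomory–Hu tree [8], and used this to identify violated matching constraints. For polynomially bounded weights the tree can now be computed in almost linear time [2].

Padberg and Rao also showed by an example that their theorem fails if the odd cut-set must separate two given nodes. They described that problem as "apparently harder to solve". It was later solved in polynomial time through submodular minimization over parity families; see Grötschel, Lovász and Schrijver [9] and Goemans and Ramakrishnan [6]. The method of Benczúr and Fülöp [3] needs $O(|V|)$ maximum flows and $O(|V|^2|E|)$ further steps. Congruences to other moduli were studied by Nägele, Sudakov and Zenklusen [14] and by Nägele and Zenklusen [15]. To our knowledge, it has remained open whether giving two nodes really makes the odd cut-set problem harder.

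We answer this question, assuming SETH, as part of a classification of congruence conditions on cut-sets. In §1 we attach an index $\rho$ to each such condition. We show that conditions of index one can be handled in almost quadratic time; for parity, the number of flows used there is essentially that of [3]. In §§2 and 3 we prove the main result: with two given nodes, a condition of index $\rho$ requires time $m^{\rho+1-o(1)}$. Section 2 treats parity conditions and §3 arbitrary finite abelian groups. In §4 we remove the two given nodes. Among systems of parity conditions that exclude the trivial cuts, only those covered by the Padberg–Rao theorem then have an exponent below two. We also draw a consequence for $b$-matchings.

All of these lower bounds are conditional. For polynomially bounded weights they assume SETH [10]. For weights with polylogarithmically many digits they assume only that exhaustive search for the satisfiability of *general circuits* cannot be improved by an exponential factor.

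The closest earlier lower bounds are those of Krauthgamer and Trabelsi [12], for computing many maximum flows in a directed graph. From them we take the device of nodes that select partial truth assignments. Circuits were first simulated by flows in [7], and the use of satisfiability problems more expressive than CNF follows [1]. The coding device in §3 extends an idea of Karthik and Manurangsi [11] from pairs to longer tuples.

**1. Cut-sets with a condition on their label.** We write $n=|V|$ and $m=|V|+|E|$, and let $U\ge2$ bound the edge-weights. For $W\subseteq V$, $c(W)$ is the total weight of the edges between $W$ and $V-W$. Algorithms may be randomized with bounded error unless we say otherwise. The *exponent* of a problem is the infimum of the numbers $a$ such that, for every fixed polynomial bound on the weights, the problem can be solved in time $O(m^a)$. The maximum flow problem has exponent one [4].

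Fix a finite abelian group $\Gamma$ and a nonempty set $A\subseteq\Gamma$ of *admissible* elements. The elements of $F=\Gamma-A$ are *forbidden*. Every node $v$ has a label $\lambda(v)\in\Gamma$. We put $\lambda(W)=\sum_{v\in W}\lambda(v)$ and call $W$ admissible if $\lambda(W)\in A$. Our problem is the following.

(S) *Given $G$, its weights and labels, and two nodes $s$ and $t$, minimize $c(W)$ over the admissible sets $W$ with $s\in W$ and $t\notin W$.*

The question of Padberg and Rao is the case $\Gamma=\mathbb Z_2$, $A=\{1\}$.

The *index* $\rho$ of $A$ is the largest $r$ for which there are $z,\gamma_1,\dots,\gamma_r\in\Gamma$, not necessarily distinct, such that

$$z+\sum_{i=1}^r\gamma_i\in A,\qquad z+\sum_{i=1}^r n_i\gamma_i\in F\ \text{ for all integers } n_i\ge0 \text{ with } \sum_i n_i<r. \tag{1.1}$$

No nonempty subfamily of the $\gamma_i$ has sum zero. Their partial sums are therefore distinct, and $\rho\le|\Gamma|-1$. A single residue modulo $q$ has index $q-1$, as is seen by taking every $\gamma_i=1$. In $\mathbb Z_2^d$ the $\gamma_i$ must be linearly independent, and a single element has index $d$.

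LEMMA 1.1. *The index is zero if and only if $F$ is empty. It is one if and only if $F$ is a coset of a subgroup of $\Gamma$.*

PROOF. If $r\ge1$ in (1.1), then $z\in F$. Conversely, any $z\in F$ and any element of $A$ give an instance of (1.1) with $r=1$. This proves the first statement.

Suppose that $F$ is nonempty and is not a coset, and take $z\in F$. The finite set $F-z$ is not closed under addition. Hence there are $\gamma_1,\gamma_2$ with $z+\gamma_1,\ z+\gamma_2\in F$ and $z+\gamma_1+\gamma_2\in A$, and so $\rho\ge2$.

If $F$ is a coset of $\Gamma'$ and (1.1) holds with $r\ge2$, then $z\in F$ and every $\gamma_i\in\Gamma'$. This gives $z+\sum\gamma_i\in F$, a contradiction. ∎

For the rest of this section let $F=z+\Gamma'$ be a coset. Subtract $z$ from the label of $s$ and pass to $\Gamma/\Gamma'$. A set containing $s$ is then admissible if and only if its label is nonzero. Let $T$ consist of $s$, $t$ and the nodes with nonzero label.

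Given an integer $\kappa$, call $W$ *light* if $s\in W$, $t\notin W$ and $c(W)\le\kappa$. Two nodes of $T$ are in the same *class* if no light set separates them.

LEMMA 1.2. *There is an admissible light set if and only if some class not containing $t$ has a nonzero label.*

PROOF. The label of a light set is a sum of labels of classes not containing $t$. This proves one direction.

For the other, let $R$ be the group of integer combinations of the incidence vectors $\chi^W\in\mathbb Z^T$ of the light sets. If $W$ and $W'$ are light, then

$$c(W\cap W')+c(W\cup W')\le c(W)+c(W'),$$

so one of $W\cap W'$ and $W\cup W'$ is light. Since

$$\chi^W\chi^{W'}=\chi^{W\cap W'}=\chi^W+\chi^{W'}-\chi^{W\cup W'},$$

$R$ is closed under coordinatewise multiplication.

Let $K$ be a class not containing $t$. Some light set $W_0$ contains $K$, and

$$\chi^K=\prod_{W\supseteq K}\chi^W\prod_{W\cap K=\emptyset}\bigl(\chi^{W_0}-\chi^{W_0}\chi^W\bigr),$$

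where the products run over light sets. Thus $\chi^K\in R$, and $\lambda(K)$ is an integer combination of labels of light sets. If all of those labels vanish, so does $\lambda(K)$. ∎

Two maximum flows decide whether two nodes $u,v\in T$ lie in the same class, and they produce a separating light set if not. All classes can be found with fewer than $|T|$ such tests; compare [5]. To do so, maintain a fine partition recording the equivalences established so far, and a coarse partition generated by the light sets found so far. Test a pair that is together in the coarse partition but not in the fine one. Each test reduces the difference between the two numbers of parts.

Lemma 1.2 and binary search now give the optimal value $\kappa^*$, or show that no admissible set exists.

It remains to find an optimal set $W^*$. Take the classes for $\kappa^*-1$ and choose a representative of each. The classes not containing $t$ have label zero, so $W^*$ separates some node from its representative. Call these two nodes $u\in W^*$ and $v\notin W^*$. As they lie in the same class, $W^*$ gives a minimum cut-set between $\{s,u\}$ and $\{t,v\}$. There are fewer than $2|T|$ such flow problems, and we try them all.

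In each of them, the source sides of the minimum cut-sets are obtained from the smallest one by adding strong components of the residual graph [17]. Adding these components one at a time, in a suitable order, gives a chain of minimum cut-sets from the smallest to the largest. If every member of the chain has label zero, then so has every minimum cut-set. It therefore suffices to inspect the chain. We have proved the following.

THEOREM 1.1. *If $\rho=1$, problem* (S) *can be solved with $O(n\log(mU))$ maximum flows and $O(m)$ further operations per flow. In particular its exponent is at most two.*

**2. Circuits and parity conditions.** We use SETH in its randomized form. It asserts that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

We call a problem *hard for exponent $a$* if both of the following statements hold for every $\varepsilon>0$.

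(i) An algorithm with running time $m^{a-\varepsilon}(\log U)^{O(1)}$ would decide satisfiability of Boolean circuits with $\nu$ inputs and $L\ge\nu$ gates in time $2^{(1-\delta)\nu}L^{O(1)}$, for some $\delta>0$.

(ii) An algorithm with running time $O(m^{a-\varepsilon})$ on the instances with $U\le m^4$ would refute SETH.

Fix $r\ge1$. Let $C$ be a circuit with $\nu$ inputs, $L\ge\nu$ gates and depth $D$. Each gate computes an arbitrary function of two wires, which may coincide, and the output is a gate. After padding we may assume that $\nu=(r+1)h$. Put $N=2^h$ and divide the inputs into blocks $a^1,\dots,a^r,y$ of $h$ bits each.

For each of the $N$ values of $y$, make a copy $C_y$ of $C$. In this copy, replace the inputs of the last block by gates that compute the appropriate constant functions of the first input. The copies share the remaining $rh$ inputs and are otherwise disjoint. From now on an *input* is one of these $rh$ inputs, and a *wire* is an input or a gate of some copy.

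We construct a directed graph $H$ with three kinds of nodes.

* Each wire $w$ has two *value nodes*, $[w=0]$ and $[w=1]$.
* Each gate $g$, reading wires $w$ and $w'$, has four *case nodes*, one for each $(\xi,\eta)\in\{0,1\}^2$. This node has arcs to $[w=\xi]$, $[w'=\eta]$ and $[g=g(\xi,\eta)]$.
* Each block $i\le r$ has $N$ *selectors*, one for each $a\in\{0,1\}^h$. This node has arcs to the $h$ value nodes that express $a^i=a$.

Define positive integers $\alpha_g$ and $\beta_w$, working backwards through the circuits, by

$$\alpha_g=\beta_g+1,\qquad 
\beta_w=2\sum_{g\text{ reads }w}\alpha_g+\begin{cases}1&\text{if } w \text{ is a gate},\\ N&\text{if } w\text{ is an input}.\end{cases} \tag{2.1}$$

A gate that reads $w$ twice is counted twice in the sum.

The nodes of $H$ receive weights $\omega$ as follows. Selectors weigh zero, the case nodes of $g$ weigh $-\alpha_g$, and the value nodes of $w$ weigh $\beta_w$. As a single exception, for the output gate $g$ of each copy the node $[g=1]$ weighs $\beta_g-1$. Put

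$$\theta_0=\sum_w\beta_w-\sum_g\alpha_g .$$

A set of nodes is *closed* if no arc leaves it. For $a=(a^1,\dots,a^r)$, let $X(a)$ consist of the $r$ corresponding selectors and of the value and case nodes that describe the computations of all copies on $a$. This set is closed, and

$$\omega(X(a))=\theta_0-\bigl|\{y: C(a,y)=1\}\bigr|. \tag{2.2}$$

LEMMA 2.1. *If $C$ is unsatisfiable, every closed set $X$ containing a selector from each block has $\omega(X)\ge\theta_0$.*

PROOF. Let $v_w$ be the number of value nodes of $w$ in $X$, and $u_g$ the number of case nodes of $g$ in $X$. Let $o$ be the number of copies whose output gate $g$ has $[g=1]\in X$. Put $e_w=1$ if $v_w=2$, and $e_w=0$ otherwise.

Every input has $v_w\ge1$. Since $X$ is closed, a gate with $v_g=0$ has $u_g=0$, and a gate reading $w$ and $w'$ has

$$u_g\le v_wv_{w'}\le1+2e_w+2e_{w'}.$$

Using (2.1), we obtain

$$\begin{aligned}
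\omega(X)-\theta_0+o
&=\sum_w\beta_we_w-\sum_{g:\,v_g=0}\beta_g+\sum_{g:\,u_g=0}\alpha_g-\sum_{g:\,u_g\ge1}\alpha_g(u_g-1)\\
&\ge N\sum_{w\text{ input}}e_w+\sum_{g}e_g+\bigl|\{g:u_g=0\}\bigr|.
\end{aligned} \tag{2.3}$$

It suffices to show that the last line is at least $o$. This is clear if some input has $e_w=1$, because $o\le N$.

Otherwise the value nodes of the inputs define an assignment $a$. Consider a copy $C_y$ in which every gate has $e_g=0$ and $u_g\ge1$. By induction along the circuit, its value nodes in $X$ are exactly those of its computation on $a$. Since $C(a,y)=0$, this copy is not counted in $o$. Every copy counted in $o$ therefore contributes at least one to the last line of (2.3). ∎

The two given nodes allow us to dispense with the directions of the arcs. The transformation is of the kind used by Picard and Ratliff [18].

LEMMA 2.2. *Let a directed graph have integer node-weights $\omega$ and maximum total degree $\Delta$. Put $\Omega=\sum_v|\omega(v)|$ and let $\theta\le\Omega$ be an integer. One can construct an undirected graph on the same nodes and two new nodes $s,t$, together with an integer $\kappa$, such that for every set $X$ of old nodes*

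$$c(X\cup\{s\})<\kappa\quad\Longleftrightarrow\quad X\text{ is closed and }\omega(X)<\theta .$$

*The graph has one edge for each old arc and each old node, and its weights are at most $(\Delta+1)\Omega$.*

PROOF. Replace each arc by an edge of weight $\Omega$. Put

$$\omega'(v)=\omega(v)+\Omega\,\bigl(\text{outdegree}(v)-\text{indegree}(v)\bigr).$$

If $\omega'(v)\ge0$, join $v$ to $t$ with weight $\omega'(v)$. Otherwise join $v$ to $s$ with weight $-\omega'(v)$. Let $\kappa_0$ be the total weight of the edges at $s$.

If $d^+$ arcs leave $X$ and $d^-$ arcs enter it, then

$$c(X\cup\{s\})=\kappa_0+\omega'(X)+\Omega(d^++d^-)=\kappa_0+\omega(X)+2\Omega d^+ .$$

For $d^+\ge1$ this is at least $\kappa_0+\Omega$. Hence $\kappa=\kappa_0+\theta$ has the required property. ∎

THEOREM 2.1. *If $\Gamma=\mathbb Z_2^d$ and $\rho\ge1$, problem* (S) *is hard for exponent $\rho+1$, even on graphs with $O(n)$ edges. The reduction is deterministic. In particular, finding an odd minimum cut-set that separates two given odd nodes is hard for exponent two.*

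PROOF. Take $r=\rho$ and $z,\gamma_1,\dots,\gamma_r$ as in (1.1). Apply Lemma 2.2 to $H$ with $\theta=\theta_0$. Give $s$ the label $z$, each selector of block $i$ the label $\gamma_i$, and every other node the label zero.

Suppose that $X$ has no selector from some block. Since every element of $\Gamma$ has order at most two, the label of $X\cup\{s\}$ is $z$ plus a sum of fewer than $r$ of the $\gamma_i$. It is therefore forbidden. On the other hand, every set $X(a)\cup\{s\}$ is admissible. By (2.2) and the two lemmas, the optimal value of (S) is less than $\kappa$ if and only if $C$ is satisfiable.

The graph has $\Theta(NL)$ nodes and $O(NL)$ edges. By (2.1), each $\alpha_g$ is at most $L^{O(D)}$. Hence $\Omega\le NL^{O(D)}$ and $U\le N^2L^{O(D)}$. In particular $\log U$ is polynomial in $L$, and the construction takes time $NL^{O(1)}$.

We may assume $\varepsilon\le1$. An algorithm as in (i), with $a=r+1$, then decides satisfiability in time

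$$N^{r+1-\varepsilon}L^{O(1)}=2^{(1-\varepsilon/(r+1))\nu}L^{O(1)}.$$

A CNF formula of fixed clause width has a circuit with $L=\nu^{O(1)}$ and $D=O(\log\nu)$. In this case $L^{O(D)}=N^{o(1)}$, so $U\le m^4$ for large $\nu$. The saving $\varepsilon/(r+1)$ does not depend on the width, and (ii) follows.

For the last statement take $\Gamma=\mathbb Z_2$, $A=\{1\}$ and $z=0$. Attach a new odd node to each of $s$ and $t$ by an edge of weight $|\kappa|$, and relabel $s$ and $t$ as odd. Cut-sets of weight less than $\kappa$ keep their weights and parities. The number of odd nodes is $N+4$, which is even, and the bound on $U$ remains valid. ∎

Together with Theorem 1.1, this shows that under SETH the problem raised in [16] has exponent exactly two.

Because the reduction accepts general circuits, even a small saving would have consequences. Williams [19] proved that NEXP does not have polynomial-size circuits if satisfiability of polynomial-size circuits can be decided deterministically in time $2^\nu L^{O(1)}/\nu^{\omega(1)}$. For $r=1$ we have $m=\Theta(2^{\nu/2}L)$, which gives the following statement without any hypothesis.

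COROLLARY 2.1. *If an odd minimum cut-set between two given nodes can be found deterministically in time $m^2(\log U)^{O(1)}/(\log m)^{\omega(1)}$, then* $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**3. General congruence conditions.** In an arbitrary group, (1.1) forces an admissible set to contain at least $r$ selectors. It no longer forces them to come from different blocks. For a residue modulo $q$, for example, all selectors have the same label. We shall therefore use the weights to enforce one selector per block.

Fix an integer $k\ge2$, and let $p$ be a prime that is large in terms of $r$ and $k$. A polynomial over $\mathbb F_p$ has *type $i$*, where $1\le i\le r$, if it has degree $k$ and leading coefficient $i$. It *covers* the $p$ points of its graph in $\mathbb F_p^2$. Put

$$\pi=rp-\binom r2k .$$

LEMMA 3.1. *A set of at least $r$ distinct polynomials with types in $\{1,\dots,r\}$ covers at least $\pi$ points. If it covers exactly $\pi$ points, it consists of one polynomial of each type.*

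PROOF. Two of the polynomials have at most $k$ common points, and at most $k-1$ if their types agree. The size of a union is at least the sum of the sizes minus the sum of the sizes of the pairwise intersections. This settles the case of exactly $r$ polynomials. Any $r+1$ of them cover at least $(r+1)p-\binom{r+1}2k>\pi$ points. ∎

LEMMA 3.2. *Let $P_1,\dots,P_r$ be independent and uniformly distributed polynomials of types $1,\dots,r$. They cover exactly $\pi$ points with probability at least $\frac12(k!)^{-\binom r2}$.*

PROOF. The case $r=1$ is trivial, so let $r\ge2$. Consider the variety $Y$ over $\mathbb F_p$ whose points consist of the $rk$ lower coefficients of $P_1,\dots,P_r$ and, for each pair $i<j$, an ordered list of $k$ distinct roots of $P_i-P_j$.

Each difference $P_i-P_j$ has degree $k$, so the listed roots are simple. The Jacobian of the defining equations with respect to the roots is therefore diagonal and nonsingular. Thus $Y$ is smooth, and all its components have dimension $rk$.

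The variety has a point over $\mathbb F_p$, given by

$$P_i(x)=i\,(x-1)(x-2)\cdots(x-k).$$

By smoothness, this point lies on exactly one absolutely irreducible component. That component is fixed by the Frobenius map and so is defined over $\mathbb F_p$. Its degree, and the degrees of the conditions defining it, are bounded in terms of $r$ and $k$. By the Lang–Weil estimate [13], it has $(1+O(p^{-1/2}))p^{rk}$ points over $\mathbb F_p$, with a constant depending only on $r$ and $k$.

At most $(k!)^{\binom r2}$ points of $Y$ correspond to the same polynomials. Hence, with probability at least $(1-o(1))(k!)^{-\binom r2}$, every two of the $P_i$ have exactly $k$ common points.

Three given polynomials have a common point with probability at most $p\cdot p^{-2}$. So the probability that some three have a common point is $O(1/p)$. If every two have $k$ common points and no three have one, exactly $\pi$ points are covered. ∎

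THEOREM 3.1. *For every finite abelian group $\Gamma$ and every nonempty proper subset $A$, problem* (S) *is hard for exponent $\rho+1$.*

PROOF. Take $r=\rho$ and elements as in (1.1). Given $0<\varepsilon\le1$, fix $k\ge2(r+1)/\varepsilon$. Choose a prime $p$ with $N^{1/k}\le p=O(N^{1/k})$; we may assume that $N$ is large. Assign distinct polynomials $Q_a$ of degree less than $k$ to the strings $a\in\{0,1\}^h$.

Draw $R_1,\dots,R_r$ independently and uniformly from the polynomials of degree less than $k$. With the selector $a$ of block $i$ associate the polynomial

$$ix^k+R_i(x)+Q_a(x).$$

Distinct selectors receive distinct polynomials.

Let $\Omega_0$ be the sum of the absolute node-weights of $H$. Add a node of weight $2\Omega_0$ for each point of $\mathbb F_p^2$, and add arcs from each selector to the points its polynomial covers. Apply Lemma 2.2 to the enlarged graph with

$$\theta=\theta_0+2\Omega_0\pi .$$

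As before, give $s$ the label $z$, the selectors of block $i$ the label $\gamma_i$, and all other nodes the label zero.

Suppose that some admissible set $X\cup\{s\}$ has weight less than $\kappa$. Then $X$ is closed and $\omega(X)<\theta$. By (1.1), $X$ has at least $r$ selectors, so it has at least $\pi$ point nodes. It cannot have more, since its weight would then be at least $2\Omega_0(\pi+1)-\Omega_0\ge\theta$. By Lemma 3.1, $X$ has one selector from each block. Its intersection with $H$ is closed in $H$ and weighs less than $\theta_0$. By Lemma 2.1, $C$ is satisfiable.

Conversely, suppose that $C(a,y)=1$. The polynomials of the $r$ selectors in $X(a)$ are distributed as in Lemma 3.2. With probability bounded below by a positive constant, they cover exactly $\pi$ points. Adding these points and $s$ to $X(a)$ then gives an admissible set whose cut-set weighs less than $\kappa$, by (2.2). A constant number of independent repetitions therefore decides satisfiability with bounded error.

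The graph has $N\le m=O(N^{1+1/k}L)$ and $U\le N^3L^{O(D)}$. By the choice of $k$,

$$m^{r+1-\varepsilon}\le N^{r+1-\varepsilon/2}L^{O(1)}.$$

Statements (i) and (ii) now follow as in the proof of Theorem 2.1. ∎

Combining this with Lemma 1.1 and Theorem 1.1, we obtain the classification announced in the introduction.

THEOREM 3.2. *Assume SETH. The exponent of* (S) *is one if $F$ is empty, two if $F$ is a coset, and at least three in every other case. It is at least $q$ if one residue modulo $q$ is prescribed, and at least $d+1$ if one element of $\mathbb Z_2^d$ is prescribed.*

**4. Cut-sets without given nodes, and constraint identification.** We turn to the version that Padberg and Rao solved for a single parity condition.

(G) *Given $G$ with its weights and labels, minimize $c(W)$ over the admissible sets $W$ with $\emptyset\ne W\ne V$.*

A system of parity conditions corresponds to $\Gamma=\mathbb Z_2^d$. As in [16], we consider labellings with $\lambda(V)=0$ and assume that $0\in F$. The trivial sets $\emptyset$ and $V$ are then excluded by their labels. Let $\sigma\ge1$ be the largest dimension of a subspace of $\Gamma$ containing exactly one admissible element.

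THEOREM 4.1. *Let $\Gamma=\mathbb Z_2^d$ and $0\in F$, and restrict* (G) *to labellings with $\lambda(V)=0$. If $F$ is a subspace, the problem has exponent one. Otherwise $\sigma\ge2$ and the problem is hard for exponent $\sigma$.*

PROOF. Suppose that $F$ is a subspace. It is the common kernel of at most $d$ linear forms, and a set is admissible if and only if it is odd with respect to one of them. We thus have at most $d$ odd minimum cut-set problems. Each is solved by a Gomory–Hu tree [16], and the tree takes time $m^{1+o(1)}$ [2].

If $F$ is not a subspace, two forbidden elements have an admissible sum. Their span shows that $\sigma\ge2$.

Put $r=\sigma-1$, and take a subspace of dimension $\sigma$ with exactly one admissible element. That element is nonzero, so it is the sum of the vectors of some basis $\gamma_0,\dots,\gamma_r$ of the subspace. In the graph obtained from $H$ by Lemma 2.2, label both $s$ and $t$ by $\gamma_0$, the selectors of block $i$ by $\gamma_i$, and all other nodes by zero. Since $N$ is even, $\lambda(V)=0$.

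A set is now admissible if and only if it contains exactly one of $s,t$ and an odd number of selectors from each block. Its complement is then admissible as well, so we may assume that it contains $s$. The proof of Theorem 2.1 applies. ∎

The same observation gives a lower bound for a single congruence with a composite modulus.

THEOREM 4.2. *Let $q=q_1q_2$ with $q_1,q_2\ge2$. For $\Gamma=\mathbb Z_q$ and $A=\{1\}$, problem* (G) *with arbitrary labellings is hard for exponent $q_2$.*

PROOF. Use the graph of Theorem 3.1 with $r=q_2-1$. Label each selector by $q_1$, label $s$ by $1+q_1$, and label all other nodes except $t$ by zero. Choose the label of $t$ so that $\lambda(V)=2$.

The labels of $s$ and $t$ are congruent to 1 modulo $q_1$, and all other labels are divisible by $q_1$. Hence an admissible set contains exactly one of $s,t$. Its complement is also admissible, so we may assume that it contains $s$.

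A set containing $s$ but not $t$ is admissible if and only if its number of selectors is congruent to $r$ modulo $q_2$. In particular it needs at least $r$ selectors, and exactly $r$ suffice. These are the only properties of the labels used in the proof of Theorem 3.1. ∎

We finally return to $b$-matchings. Let $\bar x\ge0$ satisfy the degree constraints with equality. The matching constraint of a set $W$ with $b(W)$ odd is violated if and only if the edges leaving $W$ have total $\bar x$-weight less than one [16, §2]. If $b$ and a common denominator of $\bar x$ are polynomially bounded, a violated constraint can thus be found in almost linear time. Consider the following refinement.

(M) *Given such a point $\bar x$ and two nodes $s,t$, decide whether some violated matching constraint has $s\in W$ and $t\notin W$.*

COROLLARY 4.1. *Under SETH, problem* (M) *has exponent two.*

PROOF. The upper bound follows from Theorem 1.1. For the lower bound, take an odd cut-set instance from Theorem 2.1. We may assume that its threshold $\kappa$ is positive. Divide all weights by $\kappa$ to obtain $\bar x$. Let $d_v$ be the resulting weighted degree of $v$, and let $B=\lceil\max_v d_v\rceil+2$.

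Put $b_v=2B+1$ for odd nodes and $b_v=2B$ for even nodes. For each $v$, add two nodes $v',v''$ with $b$-value $2B$, and a triangle with

$$\bar x_{vv'}=\bar x_{vv''}=\tfrac12(b_v-d_v),\qquad \bar x_{v'v''}=2B-\tfrac12(b_v-d_v).$$

All degree constraints now hold with equality. The new edges have weight at least one, so a violated constraint splits none of the triangles. The violated constraints separating $s$ from $t$ therefore correspond exactly to the odd cut-sets of weight less than $\kappa$ between $s$ and $t$. ∎

**5. Concluding remarks.** We have a matching upper bound for (S) only when $\rho\le1$. For one residue modulo a prime power $q$, the algorithm of [14] has exponent $2q+O(1)$. Theorem 3.2 shows that, under SETH, this is correct up to a factor of about two. We do not know whether $\rho+1$ is the true exponent for any $\rho\ge2$. The first open case is a residue modulo three.

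Our lower bounds concern exact solutions on weighted graphs, and they are stated in terms of the size $m$. They do not settle the problem for unit weights. Nor do they show that the bound $nm^{1+o(1)}$ of Theorem 1.1 is best possible on dense graphs.
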